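# NEWTON-REGULARITY OF NCP-METHODS: CHORDS, NORMALS, NEAREST POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kummer compared the uniform invertibility of the Newton matrices of a complementarity problem with its strong regularity, for $C^1$ data and a class of positively homogeneous NCP-functions. We give a short, self-contained proof of all three parts of his theorem. It uses no inverse function theorem, fixed point theorem or theory of P-matrices. One set of weights in the plane describes the chords and the normals of the complementarity set, and it contains the gradient directions of the NCP-function there. The chords give uniqueness and Lipschitz dependence of perturbed solutions, and the normals give their existence.

**Keywords:** complementarity, NCP-functions, generalized Newton methods, strong regularity.

**Mathematics Subject Classification:** 90C33, 90C31, 49J53.

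## 1 Introduction

Given $u,v\in C^1(\mathbb R^n,\mathbb R^n)$, the nonlinear complementarity problem (NCP) asks for $x$ with

$$u(x)\ge 0,\quad v(x)\ge 0,\quad \langle u(x),v(x)\rangle=0. \tag{1.1}$$

If $g:\mathbb R^2\to\mathbb R$ has the zero set $L=\{(s,t)\ge0: st=0\}$, then (1.1) is the system $h_i(x):=g(u_i(x),v_i(x))=0$. Newton's method for this system needs matrices with uniformly bounded inverses near a solution. This condition is called *Newton-regularity*.

Kummer [11, Theorem 4.3], see also [9], determined how the condition depends on $g$, within his class pNCP of positively homogeneous functions (cf. §3). It is weakest for $g=\min$, and it always follows from strong regularity. It is equivalent to strong regularity if an arc of $C^1$-points of $g$ joins the two unit vectors. This is the theorem we prove.

The difficulty lies in characterizing strong regularity by the nonsingularity of a family of matrices. The known routes to such a characterization pass through general theorems.

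- In [11], the problem is rewritten by Kojima's function in $2n$ variables. A product rule gives its Thibault derivative, and the inverse function theorem of [10], which rests on invariance of domain, is applied. For sufficiency one can instead use Clarke's inverse function theorem [3], and hence the theory of generalized Jacobians.
- For $v(x)=x$, Robinson [13] combines his implicit function theorem with a Schur complement and the P-matrix theorem [14]. Izmailov and Kurennoy [8] compare the resulting condition with those for the usual NCP-functions.
- Results on polyhedral variational inequalities [4, 7] use piecewise affine maps or metric regularity theory. There is also a general test by the strict graphical derivative together with Mordukhovich's criterion [12], cf. [6, Theorem 2.7].

Our proof needs only compactness, the mean value inequality, the intermediate value theorem and the vanishing of the gradient at an interior minimum. To $\sigma\in L$ we assign the nonnegative unit vectors orthogonal to $\sigma$, and call them its *weights*. They play three roles:

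(i) each chord of $L$ near $\sigma$ is orthogonal to a weight;

(ii) each normal of $L$ near $\sigma$ is a multiple of a weight;

(iii) each normalized limiting gradient of $g$ at $\sigma$ is a weight.

Because (i) and (ii) involve the same weights, uniqueness and existence of perturbed solutions follow from the injectivity of the same square matrices and of their transposes.

The ingredients have predecessors. Proving solvability by minimizing a residual is classical, and Clarke does so in [3]. Conditions under which stationary points of a merit function solve an NCP appear in [5]. Closest to our existence step is the study of projection methods for linear P-matrix problems in [1], where solvability is quoted from the P-matrix theorem. Facts (i) and (ii) describe the familiar paratingent and limiting normal cones of $L$, and (i) is a geometric form of the slope identity for $\min$ used in [2]. The use of Euler's identity and the comparison of coefficient sets in §3 are taken from [11]. Our contribution is to combine these observations into a direct proof that needs none of the general theorems.

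In §2 we characterize strong regularity, and in §3 we deduce Kummer's theorem. The two consequences in §4 are not needed for the proof.

**Example.** Let $n=1$, $u(x)=x$ and $v(x)=-x$. For $g=\min$, the Newton matrices are $\pm1$, so Newton-regularity holds at $0$. But $u(x)\ge a$, $v(x)\ge b$ is unsolvable if $a+b>0$, so strong regularity fails. The responsible weight is $(1,1)/\sqrt2$. It is a gradient direction of $s+t-\sqrt{s^2+t^2}$, but not of $\min\{s,t\}$.

**Notations.** Norms are Euclidean, $B$ is the closed unit ball, and $e^1,e^2$ are the unit vectors of $\mathbb R^2$. Elements of $\mathbb R^{2n}$ are written as $n$-tuples of plane vectors. We put $z=(z_1,\dots,z_n)$ with $z_i=(u_i,v_i)$, so that (1.1) reads $z(x)\in L^n$. Throughout, $z\in C^1$, $x^*$ solves (1.1), and $z^*=z(x^*)$.

For $c\in\mathbb R^{2n}$, let $[c]$ be the $(n,2n)$-matrix given by

$$([c]d)_i=\langle c_i,d_i\rangle,\qquad\text{so that}\qquad [c]^T\mu=(\mu_1c_1,\dots,\mu_nc_n).$$

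If $c_i=(\alpha_i,\beta_i)$, the square matrix $[c]Dz(x)$ has the rows $\alpha_iDu_i(x)+\beta_iDv_i(x)$. If all $c_i$ are unit vectors, then $\|[c]\|=1$.

## 2 Strong regularity of complementarity problems

### Perturbed problems

For $p\in\mathbb R^{2n}$ with $p_i=(a_i,b_i)$, consider

$$\mathrm{NCP}(p):\qquad z(x)-p\in L^n,$$

that is, (1.1) for $u-a$ and $v-b$. The NCP is *strongly regular* at $x^*$ if there are neighborhoods $U$ of $x^*$ and $P$ of $0$ such that, for every $p\in P$, NCP$(p)$ has exactly one solution $x(p)$ in $U$, and $x(\cdot)$ is Lipschitz on $P$.

This is the notion of [11, §2]. It is also expressed there as local Lipschitz invertibility of Kojima's function $F(x,y)=(u(x)-y^+,-v(x)-y^-)$, where $y^+=\max\{0,y\}$ and $y^-=\min\{0,y\}$. The two forms agree, because $F(x,y)=(a,-b)$ holds exactly when $x$ solves NCP$(p)$ and $y=u(x)-a-v(x)+b$.

### Chords and normals

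The set of weights of $\sigma\in L$ is

$$Q(\sigma)=\{q\in\mathbb R^2:\ q\ge0,\ \|q\|=1,\ \langle q,\sigma\rangle=0\}.$$

It is $\{e^2\}$ on the positive $s$-axis, $\{e^1\}$ on the positive $t$-axis, and a quarter circle at the origin.

**Lemma 2.1.** (*geometry of $L$*) *Each $\sigma\in L$ has a neighborhood $V$ such that the following holds.*

(a) *If $\lambda,\lambda'\in L\cap V$, then $\lambda-\lambda'$ is orthogonal to some $q\in Q(\sigma)$.*

(b) *If $d$ is orthogonal to some $q\in Q(\sigma)$, then $d=d'-d''$, where $\sigma+\tau d'$ and $\sigma+\tau d''$ lie in $L$ for all small $\tau>0$.*

(c) *If $\lambda\in L\cap V$ is a point of $L$ nearest to $\lambda+\rho$, then $\rho$ is a real multiple of some $q\in Q(\sigma)$.*

**Proof.** If $\sigma\ne0$, then $L$ coincides near $\sigma$ with the line orthogonal to the only weight. All three statements follow, with $d''=0$ in (b).

Let $\sigma=0$ and $V=\mathbb R^2$. The vectors orthogonal to some weight form the set $\{(s,t):st\le0\}=L-L$. Since $L$ is a cone, this gives (a) and (b). In (c), if $\lambda\neq0$, then $\rho$ is perpendicular to the axis through $\lambda$, so it is a multiple of $e^1$ or $e^2$. If $\lambda=0$, then $\rho\le0$, since otherwise a point on one of the positive half-axes would be nearer to $\rho$. Thus $\rho=-\|\rho\|q$ for some $q\in Q(0)$. ∎

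### The regularity criterion

Put $Q^*=Q(z_1^*)\times\dots\times Q(z_n^*)$. Up to the scaling of rows, the next statement is [11, Lemma 2.2(ii)].

**Theorem 2.2.** (*strong regularity*) *The NCP is strongly regular at $x^*$ if and only if $[q]Dz(x^*)$ is nonsingular for every $q\in Q^*$.*

**Proof.** *Necessity.* Let $[q]Dz(x^*)w=0$ with $q\in Q^*$. By (b), applied in each plane, $Dz(x^*)w=d'-d''$, where $z^*+\tau d'$ and $z^*+\tau d''$ lie in $L^n$ for small $\tau>0$. Hence $x^*+\tau w$ solves NCP$(p')$ and $x^*$ solves NCP$(p'')$, with

$$p'=z(x^*+\tau w)-z^*-\tau d',\qquad p''=-\tau d''.$$

Both parameters tend to $0$ as $\tau\downarrow0$, and $p'-p''=o(\tau)$. Strong regularity gives $\tau\|w\|=o(\tau)$, so $w=0$.

*Sufficiency.* Since $Q^*$ is compact, there is $\gamma>0$ with

$$\|[q]Dz(x^*)w\|\ge2\gamma\|w\|\qquad\forall q\in Q^*,\ w\in\mathbb R^n. \tag{2.1}$$

Let $V$ be the product of the neighborhoods that Lemma 2.1 assigns to the points $z_i^*$. Choose a ball $U=x^*+\delta B$ and then $\varepsilon>0$ such that

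$$\|Dz(x)-Dz(x^*)\|\le\gamma\ \text{ on }U,\qquad z(U)+2\varepsilon B\subset V,\qquad 2\varepsilon<\gamma\delta. \tag{2.2}$$

By (2.1) and (2.2), the matrix $[q]Dz(x)$ is nonsingular for all $q\in Q^*$ and $x\in U$.

*Uniqueness and Lipschitz estimate.* Let $x,x'\in U$ solve NCP$(p)$ and NCP$(p')$, where $p,p'\in2\varepsilon B$. Applying (a) to $z(x)-p$ and $z(x')-p'$, we find $q\in Q^*$ with $[q](z(x)-z(x'))=[q](p-p')$. By the mean value inequality, $z(x)-z(x')$ differs from $Dz(x^*)(x-x')$ by at most $\gamma\|x-x'\|$. So (2.1) yields

$$\gamma\|x-x'\|\le\|p-p'\|. \tag{2.3}$$

*Existence.* Let $p\in\varepsilon B$. As $U$ is compact and $L^n$ is closed, some pair $(x,\lambda)\in U\times L^n$ minimizes the norm of

$$\rho=z(x)-p-\lambda.$$

Comparison with $(x^*,z^*)$ gives $\|\rho\|\le\varepsilon$, hence $\lambda\in V$. The point $x$ solves NCP$(p+\rho)$ and $x^*$ solves NCP$(0)$. Thus (2.3) gives $\|x-x^*\|\le2\varepsilon/\gamma<\delta$, and $x$ is interior to $U$.

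Minimality in $x$ now gives $Dz(x)^T\rho=0$. Minimality in each $\lambda_i$ gives, by (c), $\rho=[q]^T\mu$ for some $q\in Q^*$ and $\mu\in\mathbb R^n$. Therefore

$$([q]Dz(x))^T\mu=0.$$

This matrix is nonsingular, so $\mu=0$ and $\rho=0$. Hence $x$ solves NCP$(p)$. Together with (2.3), this is strong regularity with $P=\varepsilon B$. ∎

## 3 NCP-functions and Newton's method

### Preliminaries

Let $\Theta^1$ be the set of points near which $g$ is $C^1$. Let $D^0g(\sigma)$ consist of all limits of $Dg(\sigma^k)$ with $\sigma^k\in\Theta^1$ and $\sigma^k\to\sigma$. We assume:

$$g\text{ is locally Lipschitz},\quad \Theta^1\text{ is dense},\quad g^{-1}(0)=L, \tag{3.1}$$

$$g(\tau\sigma)=\tau g(\sigma)\quad\forall\tau>0,\ \sigma\in\mathbb R^2, \tag{3.2}$$

$$L\cap\Theta^1=L\setminus\{0\}, \tag{3.3}$$

$$Dg(\sigma)\ge0\ \text{ and }\ Dg(\sigma)\ne0\quad\forall\sigma\in\Theta^1. \tag{3.4}$$

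The class pNCP of [11] consists of those functions with (3.1)–(3.4) which are, in addition, locally $PC^1$. We shall not need this last property. The function $g_{\min}(s,t)=\min\{s,t\}$ belongs to the class.

The map $D^0g$ is locally bounded by (3.1). Its graph is closed, being the closure of the graph of $Dg$ over $\Theta^1$. The Newton matrices [11, (4.15)] form the set

$$\Phi_g(x)=\{[c]Dz(x):\ c_i\in D^0g(z_i(x))\ \ \forall i\}.$$

*Newton-regularity* for $g$ at $x^*$, which is condition (3.7) of [11], means that there are constants $K^+,K^-$ and a neighborhood of $x^*$ such that, for all $x$ in this neighborhood, every $A\in\Phi_g(x)$ is invertible with $\|A\|\le K^+$ and $\|A^{-1}\|\le K^-$.

### Directions of gradients

**Lemma 3.1.** (*gradients are weights*) *Let $g$ satisfy (3.1)–(3.4) and let $\sigma\in L$. Then $0\notin D^0g(\sigma)$, and the set $N_g(\sigma)=\{c/\|c\|:c\in D^0g(\sigma)\}$ satisfies*

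$$N_{g_{\min}}(\sigma)\subset N_g(\sigma)\subset Q(\sigma). \tag{3.5}$$

*If an arc in $\Theta^1$ joins $e^1$ to $e^2$, then $N_g(\sigma)=Q(\sigma)$.*

**Proof.** By (3.2), the set $\Theta^1$ is invariant under positive scaling, and differentiation gives

$$Dg(\tau\xi)=Dg(\xi),\qquad\langle Dg(\xi),\xi\rangle=g(\xi)\qquad\forall\xi\in\Theta^1,\ \tau>0. \tag{3.6}$$

If $\sigma\ne0$, then $D^0g(\sigma)=\{Dg(\sigma)\}$ by (3.3). This gradient is nonnegative, nonzero and orthogonal to $\sigma$. So all three sets in (3.5) are the same singleton.

Let $\sigma=0$. By (3.6), $D^0g(0)$ is the closure of $Dg(\Theta^1)$, so its elements are nonnegative. Suppose that $Dg(\xi^k)\to0$. After scaling and passing to a subsequence, $\xi^k\to\xi$ with $\|\xi\|=1$. Then $g(\xi)=0$ by (3.6), so $\xi\in\Theta^1$ and $Dg(\xi)=0$, contrary to (3.4). Hence $0\notin D^0g(0)$ and $N_g(0)\subset Q(0)$.

The continuous map $Dg/\|Dg\|$ sends $\Theta^1$ into $N_g(0)$. By the first case, it takes $e^1$ to $e^2$ and $e^2$ to $e^1$. Thus $N_g(0)$ contains $\{e^1,e^2\}=N_{g_{\min}}(0)$. Along an arc from $e^1$ to $e^2$, this map passes from one end of the quarter circle $Q(0)$ to the other, so it covers $Q(0)$. ∎

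### The regularity condition

**Theorem 3.2.** (*Kummer* [11, Theorem 4.3]) *Let $z=(u,v)\in C^1$, let $x^*$ solve the NCP, and let $g$ satisfy (3.1)–(3.4); in particular, $g$ may be any function in* pNCP*. Then, at $x^*$:*

(i) *Newton-regularity for $g$ implies Newton-regularity for $g_{\min}$.*

(ii) *Strong regularity implies Newton-regularity for $g$.*

(iii) *If an arc in $\Theta^1$ joins $e^1$ to $e^2$, then Newton-regularity for $g$ and strong regularity are equivalent.*

**Proof.** The bound $K^+$ always exists, since $D^0g$ and $Dz$ are locally bounded. If no $K^-$ exists, there are $x^k\to x^*$, $A_k\in\Phi_g(x^k)$ and unit vectors $w^k$ with $A_kw^k\to0$. As $D^0g$ is locally bounded with closed graph, a subsequence of $A_k$ converges to a singular element of $\Phi_g(x^*)$. So Newton-regularity holds if and only if all elements of $\Phi_g(x^*)$ are nonsingular. After scaling the rows, this says:

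$$[q]Dz(x^*)\text{ is nonsingular for all }q\in N_g(z_1^*)\times\dots\times N_g(z_n^*). \tag{3.7}$$

The first inclusion in (3.5) now gives (i). The second, with Theorem 2.2, gives (ii). Under the hypothesis of (iii), the product in (3.7) equals $Q^*$, so (3.7) is exactly the criterion of Theorem 2.2. ∎

## 4 Particular consequences

In both corollaries, $g$ satisfies (3.1)–(3.4). The first identifies the functions for which the equivalence in (iii) holds.

**Corollary 4.1.** *Newton-regularity for $g$ is equivalent to strong regularity, at all solutions of all NCP's with $C^1$ data, if and only if $N_g(0)=Q(0)$.*

**Proof.** If $N_g(0)=Q(0)$, the proof of (iii) applies. Otherwise take $(\alpha,\beta)\in Q(0)\setminus N_g(0)$ and put $n=1$, $z(x)=(\beta x,-\alpha x)$, $x^*=0$. For $q\in Q(0)$, the number $[q]Dz(0)$ vanishes exactly when $q=(\alpha,\beta)$. So (3.7) holds, while the criterion of Theorem 2.2 fails. ∎

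The second shows that Newton-regularity still ensures convergence when $g$ is not locally $PC^1$. For $g\in$ pNCP, this follows from [11, Lemma 3.2 and Theorem 3.6].

**Corollary 4.2.** *If $z\in C^1$ and Newton-regularity for $g$ holds at $x^*$, then the step $x_{\rm new}=x-A^{-1}h(x)$ satisfies $x_{\rm new}-x^*=o(\|x-x^*\|)$, uniformly in $A\in\Phi_g(x)$.*

**Proof.** Let $A=[c]Dz(x)$ with $c_i\in D^0g(z_i(x))$. Passing to limits in (3.6) gives $h(x)=[c]z(x)$, so

$$A(x_{\rm new}-x^*)=[c]\big(Dz(x)(x-x^*)-z(x)+z^*\big)-[c]z^*.$$

The first term is $o(\|x-x^*\|)$, because $c$ is bounded and $z\in C^1$. The $i$-th component of $[c]z^*$ is zero if $z_i^*=0$. Otherwise $g$ is $C^1$ near $z_i^*$, and for $\xi=z_i(x)$ close to $z_i^*$ this component equals

$$g(\xi)-g(z_i^*)-\langle Dg(\xi),\xi-z_i^*\rangle=o(\|x-x^*\|).$$

The bound $\|A^{-1}\|\le K^-$ completes the proof. ∎
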